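\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\sign}{sign}

\title{Square-root martingales for testing exchangeability on-line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exchangeability of data can be tested on-line by betting against the uniformity
of conformal p-values. Fedorova, Gammerman, Nouretdinov and Vovk showed that a
plug-in martingale has at least the growth rate of every fixed positive
continuous betting function, provided the p-values are stable and their density
is estimated consistently. This paper constructs one martingale for which all
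these conditions can be dropped: on every sequence of examples it has, almost
surely, at least the growth rate of any given measurable betting function.
We bound its regret at each step in terms of the smoothness of that function,
and show that the bound has the optimal order however fast or slowly the Fourier
tails decay. Finally we find the exact asymptotic minimax regret for betting
functions whose square roots lie in a Sobolev ball of any smoothness $s>0$.
The same martingale attains it without knowing the smoothness, the radius or the
number of examples.
\end{abstract}

\section{Introduction}

The guarantees that come with learning algorithms usually rest on the
exchangeability of the examples. When the examples form a stream, it is natural
to monitor this assumption as they arrive. Conformal testing does so in two
stages. Each example is first converted into a p-value, and the p-values are
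independent and uniform if the assumption holds. A gambler then bets against
their uniformity, and the capital gained measures the evidence against
exchangeability.

How much the gambler gains depends on the betting function, and a good one is
rarely known in advance. \citet{fgnv} proposed to learn it by estimating the
density of the past p-values. Their main theorem says that the resulting plug-in
martingale has at least the logarithmic growth rate of any fixed positive
continuous betting function. It assumes that the p-values have a limiting
distribution with a positive continuous density, and that the estimates converge
uniformly to that density. It gives no rate of convergence.

This paper removes the assumptions and determines the price of learning the
betting function. We construct a martingale, called the square-root martingale,
that is competitive with all measurable betting functions on all data. Its
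regret, the amount by which its logarithm falls behind that of the competitor,
is minimax optimal in order over a general scale of classes. Over Sobolev
classes it is optimal together with the leading constant.

\subsection{Related work}

On-line conformal testing was introduced by \citet{vng} and is surveyed by
\citet{vovk21}. \citet{vovk24} finds the optimal way to bet when the alternative
distribution is given. \citet{hs} bets with Legendre polynomials. \citet{ding}
analyse histogram betting with a fixed number of bins. They also note that the
density of the $i$th p-value is constant on cells of length $1/i$, a fact that
is essential below. \citet{br} obtain optimal detection delays for independent
examples with one changepoint, and \citet{flr} find the growth rates of mixtures
of bets under i.i.d.\ alternatives.

Our notion of regret is that of prediction under logarithmic loss
\citep{shtarkov}. Exact constants are known for parametric families
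\citep[see][]{tb}. For nonparametric classes there are bounds in terms of
metric entropy \citep{cbl,bfr,jpr}, which give rates but not exact constants.
For the Gaussian sequence model \citet{mourtada} determines the regret over
ellipsoids up to constant factors; our rates are analogues of his.
\citet{bhs} study smoothed data, with competitors of limited complexity.

It is a standard observation that a mixture over a countable dense set of
continuous densities is competitive with every continuous density. That argument
does not reach measurable densities. Nor does the trivial bound by the number of
cells, since the minimax regret for $n$ observations from an alphabet of size
$n$ is linear in $n$ \citep{os}.

Several of our tools are borrowed. The comparison of a Gaussian prior with a
shifted Gaussian measure is that of \citet{ksf}. Their bound requires the
log-likelihood to have a bounded second derivative, which fails here. Squared
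Gaussian processes are used as intensities by \citet{mm}. The classes in
Section~\ref{sec:general} are modelled on the full approximation sets of
\citet{lorentz}, and one of our lower bounds uses a Gaussian prior and linear
shrinkage in the manner of \citet{pinsker}.

\subsection{This paper}

We know of no earlier martingale that is competitive with all measurable betting
functions on arbitrary data, and of no earlier derivation of the constants in
Theorem~\ref{thm:sobolev}. All the upper bounds come from one inequality,
Lemma~\ref{lem:key}. It is obtained by adding a suitable variance term to a
squared Gaussian process, and it holds even for competitors that vanish or are
unbounded.

Section~\ref{sec:def} recalls the testing procedure. Section~\ref{sec:mart}
constructs the martingale and proves the main result, Theorem~\ref{thm:main}.
Section~\ref{sec:opt} proves the matching lower bounds and finds the exact
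constants. Section~\ref{sec:concl} discusses the limits of the results.

\section{Exchangeability martingales}\label{sec:def}

Here we fix the setting. Logarithms are natural, and $c,C$ denote positive
absolute constants that may change from one occurrence to the next.

\subsection{Exchangeability}

A random sequence of examples $z_1,z_2,\ldots$ is \emph{exchangeable} if, for
each $n$, reordering its first $n$ terms leaves their joint law unchanged.

\subsection{Martingales for testing}

An \emph{exchangeability martingale} is a non-negative process $S_n$ with
$S_0=1$ that is a martingale, in its own filtration, whenever the examples are
exchangeable. The inequality of \citet{ville} states that a non-negative
supermartingale starting from $1$ ever reaches $1/\delta$ with probability at
most $\delta$. Reaching $1/\delta$ therefore justifies rejection at level
$\delta$.

\subsection{On-line calculation of p-values}

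At step $i$ a nonconformity measure assigns scores $\alpha_1,\ldots,\alpha_i$
to the examples seen so far. The score $\alpha_j$ is a function of $z_j$ and the
multiset $\{z_1,\ldots,z_i\}$. The p-value is
\begin{equation}\label{eq:p}
 p_i=\frac{\#\{j\le i:\alpha_j>\alpha_i\}+\theta_i\,\#\{j\le i:\alpha_j=\alpha_i\}}{i},
\end{equation}
where the $\theta_i$ are uniform on $[0,1]$ and independent of each other and of
the examples. The procedure is valid by the following known result.

\begin{theorem}[\citealp{vng}]\label{thm:valid}
For exchangeable examples the p-values \eqref{eq:p} are independent and uniform
on $[0,1]$.
\end{theorem}

By \emph{data} we mean an arbitrary fixed sequence of examples together with an
arbitrary nonconformity measure. Probabilities then refer to the $\theta_i$
alone; random examples are covered by conditioning. Call the intervals
$[0,1/i),[1/i,2/i),\ldots,[1-1/i,1]$ the \emph{$i$-cells}. For any data,
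\eqref{eq:p} shows that
\begin{equation}\label{eq:cells}
 \text{the $p_i$ are independent, and $p_i$ has a density constant on each $i$-cell.}
\end{equation}

\section{Martingales based on p-values}\label{sec:mart}

A \emph{betting function} is a measurable $f:[0,1]\to[0,\infty]$ with integral
$1$. A \emph{betting martingale} is a sequence of measurable functions
$S_n:[0,1]^n\to[0,\infty]$ with $S_0=1$ and $\int_0^1S_n\,dp_n=S_{n-1}$.
Applied to the p-values, it gives an exchangeability martingale by
Theorem~\ref{thm:valid}. At step $i$ it uses the betting function
$f_i=S_i/S_{i-1}$, which can be read as a density estimate computed from
$p_1,\ldots,p_{i-1}$. Its \emph{regret} to a fixed betting function $f$ is
\[
 r_n(f)=\sum_{i=1}^n\log f(p_i)-\log S_n .
\]

\subsection{Previous results: power and plug-in martingales}

The power martingales of \citet{vng} use a fixed function $\kappa p^{\kappa-1}$,
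$0<\kappa<1$. The plug-in martingales of \citet{fgnv} use density estimates
$f_i$. Theorem~2 of the latter paper makes two assumptions:
\begin{enumerate}
\item \emph{stability}: the empirical distributions of the p-values converge
weakly to a law with a positive continuous density $q$;
\item \emph{consistency}: $\log f_i\to\log q$ uniformly.
\end{enumerate}
Its conclusion is that $\limsup r_n(f)/n\le0$ for every positive continuous
betting function $f$ on $[0,1]$. This leaves out discontinuous and unbounded
competitors, among them the power functions.

\subsection{New square-root approach}

\subsubsection{Square-root martingale}

Write $\|\cdot\|$ for the norm of $L^2[0,1]$, and use the orthonormal basis
$e_0=1$, $e_k(p)=\sqrt2\cos\pi kp$. Let $P_i$ be the orthogonal projection that
replaces a function by its averages over the $i$-cells. On the cell with
midpoint $x$, the function $P_ie_k$ equals $e_k(x)\sinc(\pi k/2i)$, where
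$\sinc t=(\sin t)/t$. Hence, for $k\ge1$,
\begin{equation}\label{eq:sinc}
 |P_ie_k|\le\sqrt2\min(1,i/k),\qquad
 \|P_ie_k\|^2=\begin{cases}\sinc^2(\pi k/2i),&i\nmid k,\\0,&i\mid k.\end{cases}
\end{equation}
Parseval's identity for the indicator of a cell gives
\begin{equation}\label{eq:trace}
 \sum_{k\ge0}(P_ie_k)(p)^2=i\qquad\text{for all }p.
\end{equation}

\paragraph{Components.}
A component is specified by a positive integer $N$, positive variances
$\lambda_0=1,\lambda_1,\lambda_2,\ldots$, and one of two modes. In the
\emph{averaged} mode $A_i=P_i$ and $(\lambda_k)$ is bounded. In the
\emph{direct} mode $A_i$ is the identity and $(\lambda_k)$ is summable. In both
modes $\sum_k\lambda_k(A_ie_k)^2$ is a bounded function for each $i$. Put
\[
 \tau_k=\sum_{i=1}^N\|A_ie_k\|^2,\qquad
 \sigma_k^2=\frac{\lambda_k}{1+4\tau_k\lambda_k},\qquad
 v_i=\sum_{k\ge0}\sigma_k^2(A_ie_k)^2>0 .
\]
For a real sequence $\gamma$ define
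\[
 G_i=\sum_{k\ge0}\gamma_kA_ie_k,\qquad
 Z_i=\int_0^1(G_i^2+v_i)\,dp,\qquad
 f_{\gamma,i}=\frac{G_i^2+v_i}{Z_i}.
\]
(Set $G_i(p)=0$ where the series diverges, and $f_{\gamma,i}=1$ if
$Z_i=\infty$.) Let $\Pi$ be the law under which the $\gamma_k$ are independent
$\mathcal N(0,\lambda_k)$. The component is the betting martingale
\[
 S_n^{N,\lambda}=\int\prod_{i=1}^nf_{\gamma,i}(p_i)\,\Pi(d\gamma).
\]

\paragraph{Mixing the components.}
Give weight $1/(N(N+1))$ to each $N\ge1$, and split it equally between two
families.
\begin{enumerate}
\item \emph{Dyadic family.} Let $J=\lfloor\log_2N\rfloor$, let
$B_j=\{k:2^j\le k<2^{j+1}\}$ for $0\le j<J$, and let $B_J=\{k:k\ge2^J\}$.
For integers $l_0,\ldots,l_J\ge0$ take $\lambda_k=2^{l_j-j}/N$ on $B_j$, in the
averaged mode. The weight within the family is $\prod_j2^{-l_j-1}$.
\item \emph{Polynomial family.} Take $\lambda_k=\mu(\pi k)^{-2s}$ for $k\ge1$,
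where $s\in\{1/N,2/N,\ldots,N\}$ and $\mu\in\{1/N,2/N,\ldots,1\}$. The mode is
direct if $s>1/2$ and averaged otherwise. The weight within the family is
$N^{-3}$.
\end{enumerate}
The \emph{square-root martingale} $S^*$ is the weighted sum of all these
components. It has no tuning parameters. We write $r_n^*$ for its regret.

\subsubsection{Smoothness of betting functions}

No assumptions are needed, but we do need a measure of the difficulty of a
competitor. For any betting function $f$ the function $g=\sqrt f$ has norm $1$.
Write $g=\sum_ka_ke_k$ and
\[
 \varepsilon_m(f)=\Bigl(\sum_{k\ge m}a_k^2\Bigr)^{1/2},\qquad m\ge1 .
\]
For a non-increasing sequence $\varepsilon=(\varepsilon_m)$ in $[0,1]$ put
\[
 \Phi_n(\varepsilon)=\sum_{m=1}^n\log\Bigl(1+\varepsilon_m\sqrt{n/m}\Bigr).
\]
We always have $\varepsilon_m(f)\to0$, and so
\begin{equation}\label{eq:small}
 \Phi_n(\varepsilon(f))\le\sqrt n\sum_{m\le n}\frac{\varepsilon_m(f)}{\sqrt m}=o(n).
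\end{equation}

\subsubsection{Growth rate of square-root martingale}

\begin{theorem}\label{thm:main}
For any data and any betting function $f$, almost surely
\begin{equation}\label{eq:main}
 \liminf_{n\to\infty}\Bigl(\frac1n\log S_n^*-\frac1n\sum_{i=1}^n\log f(p_i)\Bigr)\ge0 .
\end{equation}
More precisely, let $\Delta_n(f)=C\bigl(\Phi_n(\varepsilon(f))+\log2n\bigr)$
with a suitable absolute constant $C$. Then $\E r_n^*(f)\le\Delta_n(f)$, and for
each $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hp}
 r_n^*(f)\le\Delta_n(f)+2\log(1/\delta)\qquad\text{for all }n.
\end{equation}
If $f$ is finite and continuous, then \eqref{eq:main} holds for every sequence
$(p_i)$ in $[0,1]$.
\end{theorem}

Before the proof we comment on the statement. Inequality \eqref{eq:main} is the
conclusion of \citet{fgnv}, now without stability, consistency, positivity or
continuity. Their theorem concerns deterministic sequences of p-values, and the
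last sentence covers that setting. For measurable $f$ the randomisation in
\eqref{eq:p} is indispensable, and Section~\ref{sec:concl} shows that its scale
$1/i$ cannot be reduced to $o(1/i)$.

The bound adapts to the competitor. If $\varepsilon_m(f)=O(m^{-s})$, then
$\Delta_n(f)$ is $O(n^{1/(2s+1)})$ for $s>1/2$, $O(\sqrt n\log n)$ for $s=1/2$,
and $O(n^{1-s})$ for $s<1/2$. If $\varepsilon_m(f)$ decays exponentially, it is
$O(\log^2n)$.

The proof rests on the following lemma about a single component.

\begin{lemma}\label{lem:key}
Let $g=\sum_ka_ke_k$ satisfy $\|g\|=1$ and $\sum_ka_k^2/\lambda_k<\infty$. In
the direct mode take the continuous version of $g$. Then, for all
$p_1,\ldots,p_N\in[0,1]$,
\[
 \sum_{i=1}^N\log\bigl((A_ig)(p_i)^2\bigr)-\log S_N^{N,\lambda}
 \le\frac12\sum_{k\ge0}\Bigl(\frac{a_k^2}{\lambda_k}+\log(1+4\tau_k\lambda_k)\Bigr).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
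Let $\xi,\xi'$ be independent standard normal variables. For real $a$ and
$v>0$,
\begin{equation}\label{eq:subharm}
 \E\log\bigl((a+\sqrt v\,\xi)^2+v\bigr)
 \ge\E\log\bigl((a+\sqrt v\,\xi)^2+v\xi'^2\bigr)\ge\log a^2 .
\end{equation}
The first step is Jensen's inequality in $\xi'$. The second holds because the
law of $(\xi,\xi')$ is rotation invariant, and the mean of $\log|a+z|$ over the
circle $|z|=t$ in the complex plane is $\log\max(|a|,t)$.

Let $\Pi'$ be the law under which the $\gamma_k$ are independent
$\mathcal N(a_k,\sigma_k^2)$. Since
$\sigma_k^2/\lambda_k-1=-4\tau_k\sigma_k^2$,
\begin{equation}\label{eq:kl}
 \KL(\Pi'\|\Pi)=\frac12\sum_k\Bigl(\frac{a_k^2}{\lambda_k}
 +\log(1+4\tau_k\lambda_k)\Bigr)-2\sum_k\tau_k\sigma_k^2 .
\end{equation}
The sums converge because $\sum_k\tau_k\lambda_k<\infty$. A change of measure
and Jensen's inequality give
\begin{equation}\label{eq:dv}
 \log S_N^{N,\lambda}\ge\sum_{i=1}^N\E_{\Pi'}
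 \Bigl(\log\bigl(G_i(p_i)^2+v_i(p_i)\bigr)-\log Z_i\Bigr)-\KL(\Pi'\|\Pi).
\end{equation}
For every $p$ the series $\sum_ka_k(A_ie_k)(p)$ converges absolutely by the
Cauchy--Schwarz inequality, and its sum is $(A_ig)(p)$. So under $\Pi'$ the
variable $G_i(p)$ is normal with mean $(A_ig)(p)$ and variance $v_i(p)$. By
\eqref{eq:subharm}, the first logarithm in the $i$th term of \eqref{eq:dv} has
mean at least $\log((A_ig)(p_i)^2)$. For the second,
\[
 \E_{\Pi'}\log Z_i\le\E_{\Pi'}Z_i-1=\|A_ig\|^2+2\int v_i-1
 \le2\sum_k\sigma_k^2\|A_ie_k\|^2 .
\]
Summed over $i$, this gives $2\sum_k\tau_k\sigma_k^2$, which cancels the last
term of \eqref{eq:kl}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g=\sqrt f$. We first show that, for all $n$ and all points
$p_i\in[0,1]$,
\begin{equation}\label{eq:det}
 2\sum_{i=1}^n\log(P_ig)(p_i)-\log S_n^*\le\Delta_n(f).
\end{equation}
We apply Lemma~\ref{lem:key} to a dyadic component with $N=n$. Here
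$\tau_k\le n$, and $\sum_{k\ge1}\tau_k\le n^2/2$ by \eqref{eq:trace}.

Consider a block $B_j$. Put $d=2^j$ and $t=\varepsilon_d(f)\sqrt{n/d}$. Choose
the least $l_j\ge0$ for which $x=2^{l_j}/d$ is at least $t+t^2$. Then
$\lambda_k=x/n$ on $B_j$, and $x\le1/d+2(t+t^2)$. It follows that
\begin{gather*}
 \sum_{k\in B_j}\frac{a_k^2}{\lambda_k}\le\frac{dt^2}{x}\le\frac{dt}{1+t}\le d\log(1+t),\\
 l_j\log2\le\log\bigl(1+2d(t+t^2)\bigr)\le3d\log(1+t).
\end{gather*}
For $j<J$ we have
\[
 \sum_{k\in B_j}\log(1+4\tau_k\lambda_k)\le d\log(1+4x)\le4+8d\log(1+t).
\]
For $j=J$ we have $n<2d$ and $t\le\sqrt2$, so the same sum is at most
$2nx\le4dx\le4+Cd\log(1+t)$.

Thus block $j$ contributes at most $C(1+d\log(1+t))$ to the bound of the lemma
and to minus the logarithm of the weight. The terms of $\Phi_n$ are
non-increasing in $m$, so the sum of $d\log(1+t)$ over the blocks is at most
$2\Phi_n(\varepsilon(f))$. The term $k=0$ and the weight of the family cost
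$C\log2n$. This proves \eqref{eq:det}.

Now put $D_i=g(p_i)/(P_ig)(p_i)$, with $0/0=0$. If $P_ig$ vanishes on a cell,
then $g$ vanishes almost everywhere on it. By \eqref{eq:cells} the $D_i$ are
therefore independent, with $\E D_i\le1$. By \eqref{eq:det},
\[
 r_n^*(f)\le\Delta_n(f)+2\log(D_1\cdots D_n).
\]
Jensen's inequality gives the bound on the mean, and Ville's inequality gives
\eqref{eq:hp}. Since $\delta$ is arbitrary, \eqref{eq:small} yields
\eqref{eq:main}.

If $f$ is positive and continuous, then $g/P_ig\to1$ uniformly. Hence
$\log(D_1\cdots D_n)=o(n)$ on every sequence. If $f$ is only continuous, apply
this to $(f+\eta)/(1+\eta)$. It gives $\limsup r_n^*(f)/n\le\log(1+\eta)$ for
each $\eta>0$.
\end{proof}

\section{Optimality results}\label{sec:opt}

We now compare $S^*$ with martingales that are told the number of examples and a
class $\F$ containing the competitor. The \emph{minimax regret} is
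\[
 R_n(\F)=\inf_S\ \sup_{f\in\F}\ \sup_{\text{data}}\ \E r_n(f),
\]
where $S$ ranges over all betting martingales. (We read $\E r_n(f)$ as $-\infty$
when $\E\sum_i\log f(p_i)=-\infty$.) Two scales of classes are considered.

\subsection{Classes with prescribed tails}\label{sec:general}

Let $\F(\varepsilon)$ consist of the betting functions with
$\varepsilon_m(f)\le\varepsilon_m$ for all $m$.

\begin{theorem}\label{thm:lower}
For every non-increasing sequence $\varepsilon$ in $[0,1]$ and every $n$,
\[
 c\,\Phi_n(\varepsilon)-C\le R_n(\F(\varepsilon))\le C\bigl(\Phi_n(\varepsilon)+\log2n\bigr).
\]
\end{theorem}

The upper bound is attained by $S^*$. If $\varepsilon_1>0$, then
$\Phi_n(\varepsilon)\ge\log(\varepsilon_1\sqrt n)$. So, for all large $n$, $S^*$
is within an absolute constant factor of the minimax regret. The theorem also
shows that $R_n(\F(\varepsilon))=o(n)$ exactly when $\varepsilon_m\to0$. In
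particular, the expected regret cannot be $o(n)$ uniformly over all $f$.

Two lemmas are used here and in the next subsection. Let $U$ be the uniform
distribution of $\mathbf p=(p_1,\ldots,p_n)$ on $[0,1]^n$, and put
\[
 L(\mathbf p)=\sup_{f\in\F}\sum_{i=1}^n(P_i\log f)(p_i).
\]
All our classes contain $f=1$, so $L\ge0$.

\begin{lemma}\label{lem:red}
For every distribution $Q$ on $[0,1]^n$,
\[
 R_n(\F)\ge\E_QL-\KL(Q\|U).
\]
\end{lemma}

\begin{lemma}\label{lem:poly}
Let $h$ be a linear combination of $e_1,\ldots,e_D$. Then
\begin{equation}\label{eq:grid}
 \|h'\|_\infty\le\pi D\|h\|_\infty,\qquad
 \|h\|_\infty\le2\max_{l=0,\ldots,4D}|h(l/4D)| .
\end{equation}
If $\|h\|_\infty\le1/4$, then $f_h=\bigl(\sqrt{1-\|h\|^2}+h\bigr)^2$ is a betting
function with values in $[1/2,2]$. The coefficients of $\sqrt{f_h}$ with
$k\ge1$ are those of $h$, and
\begin{equation}\label{eq:taylor}
 \log f_h\ge2h-(1+C\|h\|_\infty)(h^2+\|h\|^2)\ge2h-C\|h\|_\infty^2 .
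\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:red}]
Call a product of one $i$-cell for each $i\le n$ a \emph{box}. Take distinct
real examples, each serving as its own score. Each new example can be given any
rank among its predecessors. So for every box there are data that make
$\mathbf p$ uniform on it.

Given $S$, let $\bar S_n$ be obtained by averaging $S_n$ over the boxes. By
Jensen's inequality, the largest expected regret of $S$ is at least
$L-\log\bar S_n$ at every point. Integrate this against $Q$. Since $\bar S_n$ is
a probability density, $\E_Q\log\bar S_n\le\KL(Q\|U)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:poly}]
The first inequality is Bernstein's inequality for trigonometric polynomials.
The second follows because each point is within $1/(8D)$ of the grid and
$\pi/8<1/2$. If $\|h\|_\infty\le1/4$, then $\sqrt{1-\|h\|^2}+h$ has norm $1$ and
lies between $0.71$ and $1.25$. Write it as $1+u$, where
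$u=h-\|h\|^2/2+O(\|h\|^4)$. Then \eqref{eq:taylor} follows from
$2\log(1+u)=2u-u^2+O(|u|^3)$.
\end{proof}

We shall apply Lemma~\ref{lem:red} in two ways. The first is with $Q=U$. In that
case we use
\[
 \xi_k=\sum_{i=1}^n(P_ie_k)(p_i),\qquad
 \tau_k=\E\xi_k^2=\sum_{i=1}^n\|P_ie_k\|^2\qquad(k\ge1).
\]
In the second, a random vector $\beta$ with differential entropy $H(\beta)$ is
drawn, and the $p_i$ are then i.i.d.\ with a density $q_\beta$. Write
$I(\beta;\mathbf p)$ for the mutual information. For any estimates
$\hat\beta_k(\mathbf p)$,
\begin{equation}\label{eq:info}
\begin{aligned}
 \KL(Q\|U)&=n\,\E\int q_\beta\log q_\beta-I(\beta;\mathbf p),\\
 I(\beta;\mathbf p)&\ge H(\beta)-\frac12\sum_k\log\bigl(2\pi e\,\E(\beta_k-\hat\beta_k)^2\bigr).
\end{aligned}
\end{equation}
The inequality holds because the normal law has the largest entropy for a given
second moment.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
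The upper bound follows from Theorem~\ref{thm:main}. Write
$R=R_n(\F(\varepsilon))$. Lemma~\ref{lem:red} gives $R\ge0$, so we may assume
$n\ge2$. Put
\[
 t_m=\varepsilon_m\sqrt{n/m},\qquad D=\#\{m\le n:t_m\ge1\},\qquad
 \Psi=\sum_{m\le n}\min(1,t_m)\ge D .
\]
Since $\Phi_n(\varepsilon)\le\Psi+\sum_{m\le D}\log t_m$, it suffices to prove
\begin{equation}\label{eq:two}
 R\ge c\Psi-C\qquad\text{and}\qquad R\ge\sum_{m\le D}\log t_m-CD .
\end{equation}

\emph{First inequality.} Take $Q=U$. For $1\le d\le n$ let $T_d$ be the operator
that multiplies $e_k$ by $w_k=1-k/(d+1)$ for $1\le k\le d$ and annihilates the
other $e_k$. It is a Fej\'er mean minus the constant term. Its norm is therefore
at most $2$ on $L^\infty$ and at most $1$ on $L^2$.

Put $X_d=\sum_{k=1}^dw_k\xi_ke_k$. By \eqref{eq:sinc},
$\tau_k\ge4(n-k)/\pi^2$. The terms with $k\le(d+1)/2$ thus give
$\E\|X_d\|^2\ge cnd$. For each $x$, $X_d(x)$ is a sum of $n$ independent centred
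variables, each with absolute value and variance at most $2d$. Hence
$\E X_d(x)^4\le3(2nd)^2+n(2d)^3\le20(nd)^2$. By H\"older's inequality,
\[
 \E\|X_d\|_1\ge\frac{(\E\|X_d\|^2)^{3/2}}{(\E\|X_d\|_4^4)^{1/2}}\ge c\sqrt{nd}.
\]
The function $h_d=T_d(\sign X_d)$ satisfies $\sum_i(P_ih_d)(p_i)=\|X_d\|_1$.

Let $\varepsilon'_m=\min(\varepsilon_m,\sqrt{(D+1)/n})$ for $m\le n$, and let
$\varepsilon'_{n+1}=0$. For $D<m\le n$ we have $\varepsilon'_m=\varepsilon_m$.
Consequently $\varepsilon'_m\sqrt{n/m}\ge\min(1,t_m)$ for all $m\le n$. For
$0<\eta\le1/8$ set
\[
 h=\eta\sum_{d=1}^n(\varepsilon'_d-\varepsilon'_{d+1})h_d .
\]
Then $\|h\|_\infty\le2\eta\varepsilon'_1\le1/4$. Only the terms with $d\ge m$
contain frequencies $k\ge m$. So $\varepsilon_m(f_h)\le\varepsilon_m$ for all
$m$, and $f_h\in\F(\varepsilon)$. By \eqref{eq:taylor} and summation by parts,
\[
 R\ge c\eta\sqrt n\sum_{d=1}^n\varepsilon'_d\bigl(\sqrt d-\sqrt{d-1}\bigr)-C\eta^2(D+1)
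 \ge c\eta\Psi-C\eta^2(\Psi+1).
\]
A small absolute value of $\eta$ gives the first inequality in \eqref{eq:two}.

\emph{Second inequality.} We may assume $D\ge1$. Put
$b_k=\varepsilon_k/(12\sqrt D)$ and $h_\beta=\sum_{k=1}^D\beta_ke_k$. Define
\[
 \Theta=\bigl\{\beta\in\mathbb R^D:\ |\beta_k|\le b_k\ (k\le D),\quad
 |h_\beta(l/4D)|\le\sqrt2/12\ (0\le l\le4D)\bigr\}.
\]
For $\beta\in\Theta$, \eqref{eq:grid} gives $\|h_\beta\|_\infty\le1/4$, and
$q_\beta=f_{h_\beta}$ belongs to $\F(\varepsilon)$.

The inequality of \citet{sidak} states that, for a centred Gaussian vector
$(Y_j)$, the probability that $|Y_j|\le y_j$ for all $j$ is at least the product
of the separate probabilities. If the $\beta_k$ are independent
$\mathcal N(0,b_k^2)$, each of the $5D+1$ constraints defining $\Theta$ has
probability at least $1/2$. The density of this Gaussian vector is at most
$\prod_kb_k^{-1}$. So $\Theta$ has volume at least $2^{-6D}\prod_kb_k$.

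Now let $\beta$ be uniform on $\Theta$, and let the $p_i$ be i.i.d.\ with
density $q_\beta$. This density is a cosine polynomial of degree at most $2D$.
Estimating its coefficients by sample means gives $\hat q$ with
$\E\|\hat q-q_\beta\|^2\le4D/n$. Let $\hat\beta_1,\ldots,\hat\beta_D$ be the
corresponding coefficients of $\sqrt{\max(\hat q,0)}$. As $q_\beta\ge1/2$, we
get $\sum_k\E(\hat\beta_k-\beta_k)^2\le8D/n$. By \eqref{eq:info} and the
concavity of the logarithm,
\[
 I(\beta;\mathbf p)\ge\sum_{k\le D}\log\bigl(\varepsilon_k\sqrt{n/D}\bigr)-CD
 \ge\sum_{k\le D}\log t_k-CD,
\]
where the last step uses $D^D/D!\le e^D$.

By Lemma~\ref{lem:poly}, both $q=q_\beta$ and $\log q$ vary by at most
$C\min(1,D/i)$ on an $i$-cell. Therefore
\[
 \int q\log q-\int q\,P_i\log q=\langle q-P_iq,\ \log q-P_i\log q\rangle
 \le C\min(1,D/i)^2 .
\]
These errors add up to at most $CD$. Lemma~\ref{lem:red} and \eqref{eq:info}
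give $R\ge I(\beta;\mathbf p)-CD$, which proves the second inequality.
\end{proof}

\subsection{Sobolev classes}

For $s,\rho>0$ let $\W(s,\rho)$ consist of the betting functions $f$ for which
$\sqrt f=\sum_ka_ke_k$ satisfies
\[
 \sum_{k\ge1}(\pi k)^{2s}a_k^2\le\rho^2 .
\]
For $s>1/2$ we take $f$ continuous and write $\nu=\sin\frac{\pi}{2s}$. Define
\[
 \psi_n=\begin{cases}
 \dfrac{2s+1}{4s\nu}\,\bigl(8s\nu\rho^2n\bigr)^{1/(2s+1)},&s>1/2,\\[3mm]
 \rho\,\sqrt{(2/\pi)\,n\log n},&s=1/2,\\[2mm]
 \rho\,n^{1-s}\sqrt{\dfrac{2}{(1-s)\,\Gamma(2s+2)\cos\pi s}},&s<1/2 .
 \end{cases}
\]

\begin{theorem}\label{thm:sobolev}
For all $s,\rho>0$, as $n\to\infty$,
\[
 R_n(\W(s,\rho))\sim\sup_{f\in\W(s,\rho)}\ \sup_{\textup{data}}\ \E r_n^*(f)\sim\psi_n .
\]
If $s>1/2$, then also
\[
 \sup_{f\in\W(s,\rho)}\ \sup_{\mathbf p\in[0,1]^n}r_n^*(f)\sim\psi_n .
\]
\end{theorem}

So ignorance of $s$, $\rho$ and $n$ costs nothing to first order. For an example
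take $s=1$. The class then consists of the betting functions whose Fisher
information $4\int((\sqrt f)')^2$ is at most $\mathcal I=4\rho^2$. On every
sequence of p-values the regret of $S^*$ to all of them is at most
$(\frac34+o(1))(2\mathcal In)^{1/3}$. No betting martingale achieves a smaller
constant than $\frac34$.

In the proof, implied constants may depend on the fixed parameters. The symbols
$O_P$ and $o_P$ refer to bounds in probability. We need one more lemma.

\begin{lemma}\label{lem:var}
Let $X_1,\ldots,X_n$ be independent centred random vectors with $|X_i|^2\le b$,
whose covariance matrices have operator norm at most $\omega$. Then
$\Var|\sum_iX_i|^2\le nb^2+2n^2b\omega$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
The variables $|X_i|^2$ and $2\langle X_i,X_j\rangle$, $i<j$, are pairwise
uncorrelated. Their variances are at most $b^2$ and $4b\omega$ respectively.
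\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
It suffices to bound the regret of $S^*$ from above and $R_n$ from below. For
the upper bounds we use the polynomial family with $N=n$. Its weights and the
term $k=0$ cost $O(\log n)=o(\psi_n)$. In each case we specify $\mu$ with
$\mu\to0$ and $n\mu\to\infty$. The component actually used has parameters
$\mu'=\lceil n\mu\rceil/n\sim\mu$ and $s'=\lfloor ns\rfloor/n$. Note that the
Sobolev constraint for $s$ implies that for $s'$.

\medskip
\emph{Upper bound for $s>1/2$.} Put
\[
 M=(8s\nu\rho^2n)^{1/(2s+1)},\qquad\mu=M^{2s}/(4n).
\]
We use the classical integrals
\begin{equation}\label{eq:int}
 \int_0^\infty\log(1+x^{-2s})\,dx=\frac\pi\nu,\qquad
 \int_0^\infty\frac{dx}{1+x^{2s}}=\frac{\pi}{2s\nu}.
\end{equation}
For large $n$ the mode is direct, so $\tau_k=n$. Apply Lemma~\ref{lem:key} and
bound the sum of logarithms by an integral. Uniformly in $f$ and $\mathbf p$,
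\[
 r_n^*(f)\le\frac{\rho^2}{2\mu'}+\frac{(4n\mu')^{1/(2s')}}{2\sin\frac{\pi}{2s'}}+O(\log n)
 \sim\frac{M}{4s\nu}+\frac{M}{2\nu}=\psi_n .
\]

\medskip
\emph{Lower bound for $s>1/2$.} Fix $\eta\in(0,1)$. In this part $k$ ranges over
the integers with $\eta\le\pi k/M\le1/\eta$. There are $O(M)$ of them, and
$M/\sqrt n$ tends to zero as a power of $n$. Put
\[
 u_k=(M/\pi k)^{2s},\qquad w_k=u_k/(1+u_k).
\]
The $u_k$ are bounded away from $0$ and $\infty$.

Let the $\beta_k$ be independent $\mathcal N(0,u_k/4n)$. Set $\beta^\circ=\beta$
if $|\beta|^2\le(M/n)\log n$, and $\beta^\circ=0$ otherwise. By Markov's
inequality, $\beta^\circ=\beta$ with probability tending to $1$. Let the $p_i$
be i.i.d.\ with density $q_\beta=1+2\sum_k\beta_k^\circ e_k$. By the
Cauchy--Schwarz inequality, $q_\beta=1+o(1)$ uniformly. Define
\[
 y_k=\frac1{2n}\sum_{i=1}^ne_k(p_i)=\beta_k^\circ+\zeta_k .
\]
Given $\beta$, each $\zeta_k$ is centred with variance $(1+o(1))/4n$. Also
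$\E(\beta_k-\beta_k^\circ)^2=o(1/n)$, again by Cauchy--Schwarz. Both estimates
are uniform in $k$, and they give $\E(\beta_k-w_ky_k)^2=(1+o(1))w_k/4n$. Since
$\int q_\beta\log q_\beta=(2+o(1))|\beta^\circ|^2$, \eqref{eq:info} yields
\begin{equation}\label{eq:klq}
 \KL(Q\|U)\le\frac12\sum_k\bigl(u_k-\log(1+u_k)\bigr)+o(M).
\end{equation}

Next, for any uniformly bounded numbers $c_k\ge0$,
\begin{equation}\label{eq:lln}
 4n\sum_kc_ky_k^2=\sum_kc_k(1+u_k)+o_P(M).
\end{equation}
To see this, expand the square. The sum $4n\sum c_k\beta_k^2$ has mean
$\sum c_ku_k$ and variance $O(M)$. Given $\beta$, the cross term is centred with
variance $O(n|\beta^\circ|^2)=O(M\log n)$. Given $\beta$, the sum
$4n\sum c_k\zeta_k^2$ has mean $\sum c_k+o(M)$. Its variance is $O(M)$ by
Lemma~\ref{lem:var} with $b=O(M/n)$ and $\omega=O(1/n)$.

Take $h=\sum_kw_ky_ke_k$. By \eqref{eq:lln}, $\|h\|^2=O_P(M/n)$, and so
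$\|h\|_\infty=O_P(M/\sqrt n)$. By \eqref{eq:lln} again,
\[
 \sum_k(\pi k)^{2s}w_k^2y_k^2=\frac{M^{2s}}{4n}\Bigl(\sum_kw_k+o_P(M)\Bigr)
 \longrightarrow\rho^2\,\frac{2s\nu}{\pi}\int_\eta^{1/\eta}\frac{dx}{1+x^{2s}}<\rho^2
\]
in probability. Hence $f_h\in\W(s,\rho)$ with probability tending to $1$.

Consider the matrix with entries $n^{-1}\sum_ie_k(p_i)e_l(p_i)$. Given $\beta$,
its mean has operator norm at most $\sup q_\beta=1+o(1)$. Its expected squared
Frobenius distance from that mean is $O(M^2/n)=o(1)$. Therefore
$\sum_ih(p_i)^2\le(1+o_P(1))n\|h\|^2$. Now \eqref{eq:taylor} and \eqref{eq:lln}
give
\begin{align*}
 \sum_i\log f_h(p_i)&\ge4n\sum_kw_ky_k^2-2n\sum_kw_k^2y_k^2-o_P(M)\\
 &=\frac12\sum_k(u_k+w_k)-o_P(M).
\end{align*}
By \eqref{eq:grid}, $\log f_h$ has Lipschitz constant $O_P(M^2/\sqrt n)$.
Replacing $\log f_h$ by $P_i\log f_h$ thus changes the left side by
$O_P(M^2n^{-1/2}\log n)=o_P(M)$. As $L\ge0$, we conclude that
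$\E_QL\ge\frac12\sum_k(u_k+w_k)-o(M)$. Together with \eqref{eq:klq} and
Lemma~\ref{lem:red}, this gives
\[
 \liminf_{n\to\infty}\frac{R_n(\W(s,\rho))}{M}\ge\frac1{2\pi}\int_\eta^{1/\eta}
 \Bigl(\frac1{1+x^{2s}}+\log(1+x^{-2s})\Bigr)dx .
\]
By \eqref{eq:int}, the right side tends to $(2s+1)/(4s\nu)=\psi_n/M$ as
$\eta\to0$.

\medskip
\emph{A variance calculation for $s\le1/2$.} From now on
$\tau_k=\sum_{i\le n}\|P_ie_k\|^2$, so that $\tau_k\le n\min(1,n^2/k^2)$. Put
\[
 V=\sum_{k>\sqrt n}\tau_k(\pi k)^{-2s},\qquad
 B=\bigl\{k:\sqrt n\,(\log n)^{3/(2s)}\le k\le n\log n\bigr\}.
\]
We claim that
\begin{equation}\label{eq:V}
 \sum_{k\in B}\tau_k(\pi k)^{-2s}\sim V\qquad\text{and}\qquad2\rho\sqrt V\sim\psi_n .
\end{equation}
Let $s=1/2$. By \eqref{eq:sinc}, $\tau_k\sim n$ uniformly for $k\le n/\log n$,
and larger $k$ contribute $O(n\log\log n)$. So both sums are asymptotic to
$(n\log n)/(2\pi)$.

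Let $s<1/2$. As $i\to\infty$, \eqref{eq:sinc} gives a Riemann sum, in which the
multiples of $i$ affect only $O(i^{-2s})$:
\[
 \sum_{k\ge1}\frac{\|P_ie_k\|^2}{(\pi k)^{2s}}
 \sim\frac{(2i)^{1-2s}}{\pi}\int_0^\infty\frac{\sin^2x}{x^{2+2s}}\,dx
 =\frac{i^{1-2s}}{\Gamma(2s+2)\cos\pi s}.
\]
Summing over $i\le n$, we obtain
\[
 \sum_{k\ge1}\tau_k(\pi k)^{-2s}\sim\frac{n^{2-2s}}{2(1-s)\,\Gamma(2s+2)\cos\pi s}.
\]
By the bound on $\tau_k$, the indices outside $B$ contribute $o(n^{2-2s})$. This
proves \eqref{eq:V}.

\medskip
\emph{Upper bound for $s\le1/2$.} Take $\mu=\rho/(2\sqrt V)$. The mode is
averaged. For $k\le n^4$ we have $\lambda_k=(1+o(1))\mu(\pi k)^{-2s}$ uniformly,
and $\sum_{k>n^4}\tau_k\lambda_k\le1$. The sum of $\log(1+4\tau_k\lambda_k)$ over
$1\le k\le\sqrt n$ is $O(\sqrt n\log n)$ if $s<1/2$. If $s=1/2$, it is at most
$\sum_{k\le\sqrt n}\log(1+O(\sqrt n)/k)=O(\sqrt n)$. In both cases it is
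$o(\psi_n)$. For the remaining $k$ use $\log(1+x)\le x$. Lemma~\ref{lem:key},
together with the inequality $\E\log D_i\le0$ from the proof of
Theorem~\ref{thm:main}, gives
\[
 \E r_n^*(f)\le(1+o(1))\Bigl(\frac{\rho^2}{2\mu}+2\mu V\Bigr)+o(\psi_n)\sim\psi_n ,
\]
uniformly in $f$ and in the data.

\medskip
\emph{Lower bound for $s\le1/2$.} Take $Q=U$, and put
\[
 Y=\sum_{k\in B}(\pi k)^{-2s}\xi_k^2,\qquad
 K=\sum_{k\in B}(\pi k)^{-2s}\xi_ke_k,\qquad h=\frac{\rho K}{\sqrt Y}.
\]
When $Y>0$, the coefficients of $h$ satisfy the Sobolev constraint with
equality, and $\sum_i(P_ih)(p_i)=\rho\sqrt Y$. Let
\[
 b=2\sum_{k\ge1}(\pi k)^{-2s}\min(1,n/k)=O(V/n),\qquad\omega=n^{-s}(\log n)^{-3}.
\]
On $B$ we have $(\pi k)^{-2s}\le\omega$. Lemma~\ref{lem:var} applies with these
$b$ and $\omega$ to the vectors $X_i=((\pi k)^{-s}(P_ie_k)(p_i))_{k\in B}$, by
\eqref{eq:sinc} and because $P_i$ is a contraction. It gives
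$\Var Y=O(V^2/n+nV\omega)=o(V^2)$. By \eqref{eq:V}, $Y/V\to1$ in probability.

For each $x$, $K(x)$ is a sum of $n$ independent centred variables. Each is
bounded by $b$ in absolute value and has variance at most
$2\sum_{k\in B}(\pi k)^{-4s}\le\omega b\log n$. Apply Bernstein's tail
inequality at the $O(n\log n)$ grid points in \eqref{eq:grid}. This gives
$\|K\|_\infty^2=O_P((n\omega b+b^2)\log^2n)$, and so
\[
 n\|h\|_\infty^2=O_P\Bigl(\frac{n^{1-s}}{\log n}+\frac{V\log^2n}{n}\Bigr)=o_P(\sqrt V).
\]
In particular $\|h\|_\infty\le1/4$, and hence $f_h\in\W(s,\rho)$, with
probability tending to $1$. By \eqref{eq:taylor},
$L\ge(2\rho-o_P(1))\sqrt V$. Since $L\ge0$, Lemma~\ref{lem:red} and
\eqref{eq:V} give $R_n(\W(s,\rho))\ge(1-o(1))\psi_n$.
\end{proof}

\section{Discussion and conclusions}\label{sec:concl}

A single exchangeability martingale matches the growth rate of every fixed
betting function, whatever the data. Its regret has the minimax order on every
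non-trivial class $\F(\varepsilon)$ and the minimax constant on every class
$\W(s,\rho)$.

\begin{remark}
The randomisation in \eqref{eq:p} has the smallest order that makes
Theorem~\ref{thm:main} possible. Suppose instead that each $p_i$ were drawn
independently and uniformly from a prescribed one of $m_i$ equal cells, where
$m_i/i\to\infty$. Let $S$ be any betting martingale. Choose the cells
$I_1,I_2,\ldots$ in turn so that the average of $S_n$ over
$I_1\times\cdots\times I_n$ never increases. Then $\E S_n\le1$, and almost surely
$S_n\le n^2$ for all large $n$. Choose $n_1<n_2<\cdots$ so that
$E_j=\bigcup_{n_j<i\le2n_j}I_i$ has measure at most $4^{-j}$. Let $f$ be the
betting function proportional to $1+\sum_j2^j\mathbf 1_{E_j}$. Then
$\sum_{i\le2n_j}\log f(p_i)\ge(j-2)n_j\log2$. Hence
$\limsup r_n(f)/n=\infty$ almost surely.
\end{remark}

\citet{fgnv} end by asking whether integrating over a prior on betting functions
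can improve performance, and whether it can be done efficiently. Our results
answer the first question in the minimax sense: on the classes $\W(s,\rho)$ such
a mixture is optimal to first order among all betting martingales, plug-in ones
included. They do not answer the second. The martingale $S^*$ is explicit, but we
have no fast algorithm for it and report no experiments. We also make no claim
about the particular kernel estimate used by those authors. An efficiently
computable density estimate with the guarantees of Theorems~\ref{thm:main}
and~\ref{thm:sobolev} remains to be found.

\end{document}
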